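# Warm-starting an interior-point algorithm from a nearly correct basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an interior-point algorithm for linear programming (LP) whose complexity depends on how many indices of a starting basis are wrong. Suppose that the problem has $n$ variables, rational data of size $L$ and an optimal solution, and that a given basis differs from the optimal partition in $k$ indices, $1\le k\le\sqrt n$. The algorithm solves $O((nk)^{1/3}L\log 2k)$ Newton systems in exact arithmetic, in place of the usual $O(\sqrt nL)$. An optimal basis then follows in at most $k$ pivots. For degenerate problems, $O(\log 2k)$ feasibility problems in at most $k$ variables must also be solved. Neither $k$ nor the wrong indices need to be known, and the starting basis may be infeasible and ill-conditioned. If a set $U$ of indices is left undecided, and errors in $U$ are not counted, the number of Newton systems is $O(n^{1/3}(k+\sqrt{|U|})^{1/3}L\log n)$.

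## 1 Introduction

Andersen and Ye [1] showed how to obtain an optimal basis from an interior-point algorithm. One of their reasons was that the simplex method can use this basis to solve a related problem. They end by asking whether their method can also provide a warm start for an interior-point algorithm. In this paper we study how much such an algorithm can provably gain from a basis.

A basis is a guess of which variables are positive at the optimum, so a natural measure of its quality is the number $k$ of indices that it gets wrong. A small $k$ does not imply that the basic solution is nearly feasible or nearly optimal. Nor does it imply that the simplex method is fast: in the example of Klee and Minty [10], the starting vertex is adjacent to the optimal one.

The closest earlier work is of three kinds.

- Warm starts for interior-point algorithms were analyzed by Freund [5], Yıldırım and Wright [22], Gondzio and Grothey [7], and Skajaa, Andersen and Ye [18]. These analyses measure numerical closeness of the starting point or of the data. The gain is in the logarithmic factor of the iteration bound, and the power of $n$ is not reduced.

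- Lee and Sidford [11] improved the $O(\sqrt nL)$ bound of Renegar [16] to $\tilde O(\sqrt{\min(m,n-m)}\,L)$ linear systems, where $m$ is the number of equations and $\tilde O$ hides logarithms. Exponents below $1/2$ are known for special structures, such as unit-capacity flows [13] and M-matrices [19].

- Clarkson [3] exploits a small number of variables by sampling and reweighting the constraints. Maiti et al. [14] bound the number of entries that must be read to solve a matrix game whose equilibria have small support. Neither result bounds the number of interior-point steps in terms of $k$.

We show that $O((nk)^{1/3}L\log 2k)$ Newton systems suffice for $k\le\sqrt n$, for an arbitrary constraint matrix. When $m$ and $n-m$ are both proportional to $n$, and $k\le n^{1/2-\epsilon}$, this improves on the general bounds above by a power of $n$. To our knowledge, no earlier warm start for general LP has this property. We also allow a set $U$ of indices, for instance those of new columns or cuts, to be left undecided. The gain remains a power of $n$ if $|U|\le n^{1-\epsilon}$. If all indices are undecided, we recover the cold-start bound up to a logarithm.

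The algorithm has two parts. The first computes a direction in which the variables guessed to be zero move slowly, while the Newton equations hold approximately outside a set of small weight. It alternates regularized Newton steps with ratio tests, and it fixes the variables that block a step. The cube root comes from balancing full steps against blocked steps, as in the width reduction of Christiano et al. [2]. Their argument uses the monotonicity of a minimum energy, which is not available when primal and dual variables are both being fixed. We use the contraction inequality of the proximal point method [17] in its place.

The second part takes a long step and then raises any variable guessed to be positive that has become too small. This is harmless where the guess is right. Where it is wrong, the raise also increases the weight of the index. A reweighting argument of Clarkson's type, with a floor on the weights as in Herbster and Warmuth [9], then bounds the total damage.

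Section 2 reviews the homogeneous model. Section 3 constructs the direction, and Section 4 analyzes the algorithm. Section 5 recovers an optimal basis. Sections 6 and 7 contain remarks on implementation and on the limits of the result.

## 2 Technical review

We consider the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{1}$$

where $A\in R^{m\times n}$ has full row rank. Throughout, we assume that (1) has an optimal solution and that arithmetic is exact. We write $\sigma(x)$ for the support of $x$, $e$ for the vector of ones, and $\triangle$ for symmetric difference. A product of two vectors without a transpose is taken componentwise.

There is a strictly complementary optimal pair [6]. Its supports $P^*=\sigma(x^*)$ and $Z^*=\sigma(s^*)$ do not depend on the pair chosen, and they form the optimal partition.

For any optimal pair $(x^*,s^*)$, let $\xi$ be the minimum of $1$ and its positive components, and put

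$$\Gamma(x^*,s^*)=(1+e^Tx^*+e^Ts^*)/\xi.\tag{2}$$

For rational data of bit size $L\ge n$, Cramer's rule gives $\ln\Gamma=O(L)$ for every optimal basic pair. The same holds for some strictly complementary pair. To obtain one, choose for each $j$ an optimal pair with $x_j+s_j>0$ that is a vertex, or a vertex plus an extreme ray, of the optimal set, and average these pairs.

A *guess* is a partition $(P,Z,U)$ of $\{1,\dots,n\}$. It predicts $s_j^*=0$ on $P$ and $x_j^*=0$ on $Z$, and it makes no prediction on $U$. Its *errors* with respect to an optimal pair are the indices in

$$K=(\sigma(x^*)\cap Z)\cup(\sigma(s^*)\cap P).\tag{3}$$

We use the homogeneous model [6, 20, 21]. Let $N=n+1$, and let $\mathcal H\subset R^N\times R^N$ be the subspace of all $((x,\tau),(s,\kappa))$ such that, for some $y$,

$$Ax=b\tau,\qquad A^Ty+s=c\tau,\qquad \kappa=b^Ty-c^Tx.$$

When working in $\mathcal H$ we regard $\tau$ and $\kappa$ as the $N$th components of $x$ and $s$. An optimal pair belongs to $\mathcal H$, with $x_N^*=1$ and $s_N^*=0$.

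**Lemma 2.1** *Any $(x,s),(x',s')\in\mathcal H$ satisfy*

$$x^Ts'+s^Tx'=0.\tag{4}$$

*For each positive diagonal matrix $D$ and each $h\in R^N$ there is a unique solution of*

$$D\Delta x+\Delta s=h,\qquad(\Delta x,\Delta s)\in\mathcal H.\tag{5}$$

**Proof:** Substitution shows that $x^Ts=0$ on $\mathcal H$. Applying this to a sum of two elements gives (4). If $h=0$ in (5), then $0=\Delta x^T\Delta s=-\Delta x^TD\Delta x$, so the solution is zero. Since $\mathcal H$ has dimension $(n+1-m)+m=N$, the second statement follows. $\square$

We call (5) a *Newton system*. Systems of this form are solved in every iteration of the usual homogeneous algorithm. Each reduces to two solves with one matrix $A\Theta A^T$, where $\Theta$ is positive and diagonal.

It is convenient to rename the variables according to the guess. Put

$$U'=U\cup\{N\},\qquad \nu=|U'|,\qquad (u_j,v_j)=\begin{cases}(s_j,x_j),&j\in P,\\ (x_j,s_j),&j\in Z\cup U'.\end{cases}$$

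Then $\sigma(u^*)\subseteq K\cup U'$. We also write $\mathcal H$ for the renamed subspace. Identity (4) is unchanged by the renaming.

## 3 A bounded Newton direction

Fix a point $(u,v)>0$, which need not lie in $\mathcal H$. Define

$$p_j=\frac{u_jv_j}{u^Tv},\qquad\langle f,g\rangle=\sum_jp_jf_jg_j,\qquad\|f\|_p=\langle f,f\rangle^{1/2},$$

and let

$$\mathcal L=\{(\alpha,\beta):\ (u\alpha,v\beta)\in\mathcal H\}$$

be the space of scaled directions. By (4), $\langle\alpha,\beta\rangle=0$ on $\mathcal L$. For any vector $d>0$, the problem

$$d\alpha+\beta=g,\qquad(\alpha,\beta)\in\mathcal L$$

becomes a Newton system after each equation is multiplied by a positive number.

The usual direction solves $\alpha+\beta=e$. It has $\|\alpha\|_p\le1$, but single components can be of order $\sqrt N$, and these force a short step. The following procedure bounds the components by $2\rho$, for a given $\rho\ge1$, at the price of abandoning a few equations. Its parameters are

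$$H=\lceil(N/\rho^2)^{1/3}\rceil,\qquad M=16H+\lceil(H+1)\ln2\rho\rceil,\qquad\Lambda=16NM^2.$$

Indices in the set $F$ are called free, and the others fixed.

**Algorithm 3.1**

1. *Let $\alpha=\beta=0$, $F=\{1,\dots,N\}$ and $r=g$.*
2. *while $(\|r\|_p>1/\rho)$*
3. &emsp;*Let $d_j=H+1$ for $j\in F$ and $d_j=\Lambda$ for $j\notin F$.*
4. &emsp;*Find $(\Delta\alpha,\Delta\beta)\in\mathcal L$ with $d\,\Delta\alpha+\Delta\beta=r$.*
5. &emsp;*Let $\theta$ be the largest number in $(0,1]$ with $\theta|\Delta\alpha_j|\le\rho$ for all $j\in F$.*
6. &emsp;$(\alpha,\beta):=(\alpha,\beta)+\theta(\Delta\alpha,\Delta\beta)$.
7. &emsp;*Remove from $F$ every $j$ with $|\alpha_j|\ge\rho/2$.*
8. &emsp;*Let $r_j=g_j-\alpha_j-\beta_j$ for $j\in F$ and $r_j=0$ for $j\notin F$.*
9. *end while*

**Theorem 3.1** *Suppose that $\|g\|_p\le2$ and that $p_j\ge1/(4N)$ for all $j$. Then Algorithm 3.1 stops after at most $M$ iterations, with $(\alpha,\beta)\in\mathcal L$ and*

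$$\|\alpha\|_\infty\le2\rho,\qquad\|\alpha\|_p\le3,\qquad\sum_{j\notin F}p_j\le\frac{16}{\rho^2},\qquad\|r\|_p\le\frac1\rho.\tag{6}$$

**Proof:** Consider one iteration, and let $F$ and $r$ have their values at its start. Put $q_j=H\Delta\alpha_j$ on $F$ and $q_j=0$ elsewhere. From $\langle\Delta\alpha,r-d\,\Delta\alpha\rangle=0$ we obtain

$$\langle q,r\rangle=\Big(1+\frac1H\Big)\|q\|_p^2+H\Lambda\sum_{j\notin F}p_j\Delta\alpha_j^2.\tag{7}$$

Hence

$$\|r\|_p\ge\Big(1+\frac1H\Big)\|q\|_p\qquad\text{and}\qquad\langle q,r-q\rangle\ge0.\tag{8}$$

On $F$ we have $\Delta\alpha+\Delta\beta=r-q$. The next residual $r^+$ is therefore obtained from

$$\tilde r=(1-\theta)r+\theta q$$

by setting the newly fixed components to zero. By (8),

$$\|r^+\|_p\le\|\tilde r\|_p\le\|r\|_p-\frac\theta H\|q\|_p.\tag{9}$$

Also

$$\langle\tilde r,r-\tilde r\rangle=\theta\langle q,r-q\rangle+\theta(1-\theta)\|r-q\|_p^2\ge0,$$

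so that

$$\|r\|_p^2\ge\|\tilde r\|_p^2+\|r-\tilde r\|_p^2.\tag{10}$$

We first count the iterations with $\theta=1$. Here $\tilde r=q$, so by (8) the norm of the residual is multiplied by at most $1-1/(H+1)$. This norm starts at no more than $2$ and never increases. There are thus at most $\lceil(H+1)\ln2\rho\rceil$ such iterations.

If $\theta<1$, some $j\in F$ has $\theta|\Delta\alpha_j|=\rho$. Since $|\alpha_j|<\rho/2$ before the step, this index is fixed in Step 7. By (10),

$$\|r\|_p^2-\|r^+\|_p^2\ge p_j\left[\tilde r_j^2+(\tilde r_j-r_j)^2\right].$$

The number

$$\theta q_j=\theta\tilde r_j+(1-\theta)(\tilde r_j-r_j)$$

has absolute value $H\rho$, and it is a convex combination of $\tilde r_j$ and $\tilde r_j-r_j$. The bracket is therefore at least $(H\rho)^2$, and $\|r\|_p^2$ falls by at least $(H\rho)^2/(4N)$. This can happen at most $16N/(H\rho)^2\le16H$ times, which proves the iteration bound.

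Write the final $\alpha$ as $\alpha'+\alpha''$, where $\alpha'_j$ collects the increments made while $j$ was free. The increment of $\alpha'$ in one iteration is $\theta q/H$, so summing (9) gives $\|\alpha'\|_p\le2$. Steps 5 and 7 give $|\alpha'_j|\le3\rho/2$ for all $j$, and $|\alpha'_j|\ge\rho/2$ for every fixed $j$. The fixed indices therefore have total weight at most $16/\rho^2$.

Finally, if $j$ is fixed at the start of an iteration, (7) yields

$$H\Lambda p_j\Delta\alpha_j^2\le2\|q\|_p-\|q\|_p^2\le1.$$

Thus $|\Delta\alpha_j|\le1/(2M)$, and $\|\alpha''\|_\infty\le1/2$. The remaining bounds in (6) follow. $\square$

Theorem 3.1 gives no control of $\beta_j$ at a fixed index. The guess is used to deal with these components.

## 4 A warm-start interior-point algorithm

The input is a guess $(P,Z,U)$, an integer $k\ge0$ bounding the number of errors, and a number $\ell\ge0$ bounding $\ln\Gamma$. Put

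$$\rho=3200\,(k+\lceil\sqrt\nu\,\rceil),\qquad\delta=\frac1{4\rho},\qquad\gamma=\frac{20}{\rho^2},$$

$$G=\ell+(4k+2)\ln2N,\qquad T=\lceil15\rho G\rceil.$$

We use reference weights $\bar p$, which sum to one:

$$\bar p_j=\frac1{2N}\quad(j\notin U'),\qquad\bar p_j=\frac1{2N}+\frac1{2\nu}\quad(j\in U').$$

Since the model is homogeneous, progress can be measured in a normalization where the products $x_js_j$ increase. We shall make each of them grow faster than $(x^Ts^*+s^Tx^*)^2$.

**Algorithm 4.1**

1. *Let $u=e$, $v=2N\bar p$ and $\eta=0$.*
2. *repeat $T$ times*
3. &emsp;*Compute $p$, and obtain $(\alpha,\beta)$ from Algorithm 3.1 with $g=e+\eta/\delta$.*
4. &emsp;*For each $j$ let*
$$t_j=\frac{1+\delta}{1+\delta\alpha_j},\qquad\varepsilon_j=\min\big\{1,\ \max\{0,\ t_j-(1-\eta_j+\delta\beta_j)\}\big\}.$$
5. &emsp;*For each $j$ let*
$$u_j^+=u_j(1+\delta\alpha_j),\qquad v_j^+=v_jt_j\,(1+\varepsilon_j+\gamma\bar p_j/p_j).$$
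6. &emsp;*Let $\eta_j^+=3\varepsilon_j$ for $j\in U'$ and $\eta_j^+=0$ otherwise.*
7. &emsp;$(u,v,\eta):=(u^+,v^+,\eta^+)$.
8. *end repeat*
9. *In the original variables, return $\hat P=\{j\le n:\ x_j\ge s_j\}$.*

We call Steps 3–7 a *major iteration*. Multiplying $v_j$ by $t_j$ makes the product $u_jv_j$ grow by exactly the factor $1+\delta$. The number $\varepsilon_j$ measures how far the computed direction falls short of this. At a decided index the shortfall is simply made up. At an undecided index it is also recorded in $\eta_j$ and corrected in the next major iteration.

**Lemma 4.1** *At the start of every major iteration, and at termination, $(u,v)>0$ and*

$$p\ge\bar p/2,\qquad\|\eta\|_p\le2\delta/3,\qquad0\le\eta\le e/2.\tag{11}$$

*In every major iteration $2/3\le t_j\le5/2$ for all $j$, $\varepsilon_j\le1/6$ for $j\in U'$, and*

$$u_j^+v_j^+\ge(1+\delta)u_jv_j,\qquad p_j^+\ge\frac{1+\varepsilon_j}{1+2\gamma}\,p_j\qquad\text{for all }j.\tag{12}$$

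**Proof:** Initially $p=\bar p$ and $\eta=0$. Assume that $(u,v)>0$ and that (11) holds. Then Theorem 3.1 applies. In particular $|\delta\alpha_j|\le1/2$, which gives the bounds on $t_j$ and the positivity of the new point.

For $j$ in the final free set $F$, we have $1-\eta_j+\delta\beta_j=1+\delta-\delta\alpha_j-\delta r_j$. Hence

$$t_j-(1-\eta_j+\delta\beta_j)=\frac{\delta^2\alpha_j(\alpha_j-1)}{1+\delta\alpha_j}+\delta r_j,$$

and so

$$\varepsilon_j\le2\delta^2|\alpha_j|(|\alpha_j|+1)+\delta|r_j|\qquad(j\in F).\tag{13}$$

Using $\varepsilon_j\le1$ outside $F$, we obtain from (6)

$$\sum_jp_j\varepsilon_j\le\frac{16}{\rho^2}+24\delta^2+\frac\delta\rho\le\gamma.\tag{14}$$

By Step 5,

$$u_j^+v_j^+=(1+\delta)(u^Tv)\,\big[p_j(1+\varepsilon_j)+\gamma\bar p_j\big].$$

By (14), the sum of the brackets lies between $1$ and $1+2\gamma$. This proves (12). It also gives

$$\frac{\bar p_j}2=\frac{\bar p_j/2+\gamma\bar p_j}{1+2\gamma}\le p_j^+\le(2+2\gamma)p_j\le4p_j.\tag{15}$$

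Now let $j\in U'$. Since $p_j\ge1/(4\nu)>16/\rho^2$, (6) implies that $j\in F$ and $|\alpha_j|\le6\sqrt\nu$. By (13) and (15),

$$\|\eta^+\|_{p^+}\le2\|\eta^+\|_p\le6\left(42\,\delta^2\sqrt\nu+\frac\delta\rho\right)\le\frac{2\delta}3,$$

where we used $\rho\ge3200\sqrt\nu$. As $p_j^+\ge1/(4\nu)$ on $U'$, it follows that $\eta_j^+\le2\delta\sqrt\nu\le1/2$ there. Thus $\varepsilon_j\le1/6$ on $U'$, and (11) holds at the new point. $\square$

Lemma 4.1 holds whatever the quality of the guess. To measure the effect of the errors, fix an optimal pair with error set $K$, and define

$$\Phi=\sum_ju_jv_j^*+\sum_j(1-\eta_j)v_ju_j^*.$$

**Lemma 4.2** *Every major iteration satisfies*

$$\Phi^+\le(1+2\gamma)\,\Phi\prod_{j\in K}(1+\varepsilon_j)^4.$$

**Proof:** Let $E=\max_{j\in K}\varepsilon_j$, with $E=0$ if $K$ is empty. It suffices to show that

$$\Phi^+\le(1+2\gamma)(1+4E)\Phi.\tag{16}$$

The second sum in $\Phi$ involves only indices in $K\cup U'$, and $\eta$ vanishes on $K$. Since $\bar p_j/p_j\le2$,

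$$v_j^+\le(1+2\gamma)\,v_jt_j(1+\varepsilon_j).\tag{17}$$

For $j\in U'$ we use $(1+\varepsilon_j)(1-3\varepsilon_j)\le1-2\varepsilon_j$ and $t_j\ge1/2$ to get

$$(1-\eta_j^+)v_j^+\le(1+2\gamma)\,v_j(t_j-\varepsilon_j).\tag{18}$$

Suppose that $E=1$. We have $u_j^+\le3u_j/2$, $t_j\le5/2$ and $1-\eta_j\ge1/2$. By (17) and (18), no term of $\Phi$ grows by a factor larger than $5(1+2\gamma)$. This is (16).

Suppose that $E<1$. Then $\varepsilon_j<1$ on $K\cup U'$, so Step 4 gives

$$t_j-\varepsilon_j\le1-\eta_j+\delta\beta_j\qquad(j\in K\cup U').$$

For $j\in K$ this implies $t_j(1+\varepsilon_j)\le1+\delta\beta_j+4E$. Substituting in (17) and (18), we find

$$\frac{\Phi^+}{1+2\gamma}\le\Phi+\delta\big[(u\alpha)^Tv^*+(v\beta)^Tu^*\big]+4E\sum_{j\in K}v_ju_j^*.$$

Both $(u\alpha,v\beta)$ and $(u^*,v^*)$ lie in $\mathcal H$, so the bracket is zero by (4). The last sum is at most $\Phi$, and (16) follows. $\square$

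We can now prove the main theorem. Its final step is the argument used to identify the optimal partition in [1, 8].

**Theorem 4.1** *Let $(x^*,s^*)$ be any optimal pair of (1) with $\ln\Gamma(x^*,s^*)\le\ell$, with respect to which the guess has at most $k$ errors. Then Algorithm 4.1 returns a set $\hat P$ with*

$$\sigma(x^*)\subseteq\hat P,\qquad\sigma(s^*)\cap\hat P=\emptyset,\tag{19}$$

*where supports are taken in $\{1,\dots,n\}$. If the pair is strictly complementary, then $\hat P=P^*$. With $\lambda=k+\sqrt\nu$, the algorithm makes $O(\lambda G)$ major iterations and solves*

$$O\Big(\big(\lambda+(n\lambda)^{1/3}\big)\,\big(\ell+(k+1)\log N\big)\,\log2\lambda\Big)\tag{20}$$

*Newton systems.*

**Proof:** Let $\varepsilon_j^{(i)}$ be the value of $\varepsilon_j$ in major iteration $i$. An index $j\in K$ starts with weight $1/(2N)$ and ends with weight at most $1$. By (12),

$$\prod_{i=1}^T(1+\varepsilon_j^{(i)})\le2N(1+2\gamma)^T.$$

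Initially $u=e$ and $e\le v\le2Ne$, so $\Phi\le2N\xi\Gamma$. By Lemma 4.2, at termination

$$\Phi\le\xi\Gamma\,(2N)^{4k+1}(1+2\gamma)^{(4k+1)T}.$$

Let $\Psi=(x^Ts^*+s^Tx^*)/\xi$ at the final point. Since $\eta\le e/2$, we have $\Psi\le2\Phi/\xi$. Therefore

$$\ln\Psi^2\le2G+4\gamma(4k+1)T\le2G+0.1\,T/\rho,$$

because $80(4k+1)\le\rho/10$. On the other hand, every product $x_js_j$ starts at no less than $1$, so (12) gives

$$\ln(x_js_j)\ge T\ln(1+\delta)\ge0.24\,T/\rho.$$

Since $0.14\,T/\rho\ge2.1\,G>2G$, we conclude that $x_js_j>\Psi^2$ for all $j$.

If $x_j^*>0$, then $s_j\le\Psi$ and hence $x_j>\Psi\ge s_j$. If $s_j^*>0$, then $x_j\le\Psi$ and hence $s_j>x_j$. This proves (19). By Theorem 3.1, each of the $T=O(\lambda G)$ major iterations solves at most

$$M=O\big((1+(n/\lambda^2)^{1/3})\log2\lambda\big)$$

Newton systems, which gives (20). $\square$

Theorem 4.1 does not require strict complementarity. This is useful for degenerate problems, where a basis can be close to an optimal basis but far from $P^*$.

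**Corollary 4.1** *Let the data be rational. Suppose we are given a basis $B$ and an integer $1\le k\le\sqrt n$ such that $|B\triangle B^*|\le k$ for some optimal basis $B^*$. Then the optimal value can be computed from $O((nk)^{1/3}L\log2k)$ Newton systems and one further system of linear equations.*

**Proof:** Apply Theorem 4.1 with $P=B$, $U=\emptyset$ and the basic solution $(x^*,y^*,s^*)$ of $B^*$. Here $\ell+(k+1)\log N=O(L)$ and $k\le(nk)^{1/3}$. By (19), the system $A_{\hat P}z=b$ is solvable and $c_{\hat P}=A_{\hat P}^Ty^*$. Every solution $z$, whatever its signs, satisfies $c_{\hat P}^Tz=b^Ty^*$. $\square$

## 5 Recovering an optimal basis

We now let the guess come from a basis $B$, and we remove the need to know $k$. Given $U$, put $P=B\setminus U$, and let $Z$ consist of the indices outside $B\cup U$. With respect to a strictly complementary pair, the number of errors is

$$k=|(B\triangle P^*)\setminus U|.$$

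A candidate $\hat P$ can be tested by solving the two feasibility problems

$$Ax=b,\quad x\ge0,\quad x_j=0\ \ (j\notin\hat P),\tag{21}$$

$$A^Ty+s=c,\quad s\ge0,\quad s_j=0\ \ (j\in\hat P).\tag{22}$$

Solutions of both form an optimal pair. Eliminating $x_B$ from (21) leaves only the variables $x_j$ with $j\in\hat P\setminus B$. Substituting $y=A_B^{-T}(c_B-s_B)$ in (22) leaves only the variables $s_j$ with $j\in B\setminus\hat P$. Together, the two problems thus have $|B\triangle\hat P|$ variables.

**Algorithm 5.1**

1. *Let $\hat k=\lceil\sqrt\nu\,\rceil$.*
2. *Run Algorithm 4.1 with the error bound $\hat k$.*
3. *If $|B\triangle\hat P|\le\hat k+|U|$, try to solve (21) and (22).*
4. *If no optimal pair has been found, double $\hat k$ and go to Step 2.*
5. *Apply Megiddo's procedure [15] to the optimal pair, starting from $B$.*

**Theorem 5.1** *Let the data be rational, and suppose that $k=|(B\triangle P^*)\setminus U|\le\sqrt n$. Put $\lambda=k+\sqrt{|U|+1}$. With a suitable $\ell=O(L)$, Algorithm 5.1 finds an optimal basis using*

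1. *$O((n\lambda)^{1/3}L\log2\lambda)$ Newton systems,*
2. *$O(\log(k+2))$ feasibility problems, each in at most $k+|U|$ variables, and*
3. *at most $k+|U|$ pivots.*

**Proof:** Choose $\ell=O(L)$ to bound $\ln\Gamma$ for a strictly complementary pair. Once $\hat k\ge k$, Theorem 4.1 gives $\hat P=P^*$, and Step 3 succeeds. Hence there are $O(\log(k+2))$ runs, and the last one has $\hat k=O(\lambda)=O(\sqrt n)$. By (20), a run costs $O((n\hat k)^{1/3}L\log2\hat k)$ Newton systems. This count uses only Lemma 4.1, so it is valid even if $\hat k<k$. Summing over the doubling values of $\hat k$ proves the first statement.

If $\hat k<k$, the test in Step 3 limits the number of variables to $k+|U|$. If $\hat k\ge k$, that number is $|B\triangle P^*|\le k+|U|$. This proves the second statement.

For the third statement we recall Megiddo's procedure. Let $(x,s)$ be the optimal pair found. Since $\sigma(x)\subseteq P^*$ and $\sigma(s)\subseteq Z^*$,

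$$|\sigma(x)\setminus B|+|\sigma(s)\cap B|\le|B\triangle P^*|.\tag{23}$$

While some nonbasic $x_j$ is positive, decrease it and adjust the basic variables. Keep $x\ge0$, and keep $x_i=0$ wherever $s_i>0$. Either $x_j$ reaches zero, or a basic variable blocks the move at value zero and is exchanged for $j$. The first term of (23) decreases. The second does not increase, because $s_j=0$.

Then, while some basic $s_i$ is positive, decrease it by changing $y$. Keep the other basic slacks fixed, and keep $s\ge0$. Either $s_i$ reaches zero, or a nonbasic slack blocks the move at value zero and its index replaces $i$. Both indices have primal value zero, so the first term of (23) stays zero and the second decreases.

Feasibility and complementarity are preserved throughout. After at most $|B\triangle P^*|$ steps both terms vanish, and the basis is optimal. $\square$

The feasibility problems can be solved with $\tilde O(\sqrt{k+|U|}\,L)$ linear systems by the randomized method of [11]. Up to logarithms, this is within the first bound of the theorem. If the primal and dual optimal solutions are unique, then $P^*$ is itself the optimal basis. In that case Step 3 can be replaced by checking whether $\hat P$ is an optimal basis, and no feasibility problem is needed.

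The theorem also applies when no earlier problem has been solved, provided that the solution is sparse.

**Corollary 5.1** *Let $\max\{c^Tx:\ Ax\le b,\ x\ge0\}$ have rational data and $n$ variables, slacks included. Suppose that a strictly complementary solution has $k$ nonzero components in $x^*$ and in the row multipliers $y^*$ together, where $1\le k\le\sqrt n$. Then an optimal basis is found with $O((nk)^{1/3}L\log2k)$ Newton systems, $O(\log2k)$ feasibility problems in at most $k$ variables, and at most $k$ pivots.*

**Proof:** The slack basis $B$ satisfies $|B\triangle P^*|=k$. Apply Theorem 5.1 with $U=\emptyset$. $\square$

## 6 Implementation issues

Algorithm 4.1 is deterministic. Apart from solving the Newton systems, it needs $O(n)$ operations per system and $O(n)$ storage. All its normal matrices have the form $A\Theta A^T$, so the ordering and symbolic factorization of an ordinary interior-point code can be retained.

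Within a major iteration, an entry of $\Theta$ changes only when its index becomes fixed. By (6) and (11), this happens to at most $64N/\rho^2$ indices. A major iteration can therefore be carried out with one factorization followed by updates. The number of major iterations depends on $n$ only through $\ell$ and $\log N$.

The iterates need not approach feasibility, and they serve only to identify a partition. The solution itself is produced in Section 5.

The constants were chosen to keep the proofs short and are far too conservative for practical use. We have made no computational tests and have not analyzed rounding errors.

## 7 Conclusions

We have shown that purely combinatorial information can lower the power of $n$ in the complexity of an interior-point algorithm. For rational data, a basis that differs from the optimal partition in $k\le\sqrt n$ indices replaces the factor $\sqrt n$ in the number of Newton systems by $(nk)^{1/3}\log2k$. What remains is at most $k$ pivots and, in degenerate cases, a few feasibility problems in at most $k$ variables.

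The result has three limitations. It counts Newton systems, and it does not improve the dense operation counts obtained by fast matrix multiplication [4] or remove the dependence on $L$, as strongly polynomial methods do [12]. It gives no gain when there are $\sqrt n$ or more errors outside $U$. It is also expressed in terms of $n$, so the bound of [11] can be smaller when $m$ or $n-m$ is much less than $n$.

It would be interesting to know whether $n$ can be replaced by $\min(m,n-m)$, and whether the power of $n$ can be removed altogether. That power enters our analysis only through Theorem 3.1.
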